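# Exact Individual Fairness for Almost Every Data Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering treats a data point fairly, in the sense of Kleindessner, Awasthi and Morgenstern, if no other cluster is closer to the point on average than its own. The known guarantees for general data sets weaken this inequality by a large factor. We keep the inequality intact and bound the number of points for which it fails.

On the positive side, take any $k$ centers for a sufficiently large Euclidean data set. We compute in polynomial time a clustering with at most $k$ clusters that is exactly fair to all but an $\varepsilon$-fraction of the points. The $k$-median, $k$-means and $k$-center costs grow by a factor $\mathrm{poly}(1/\varepsilon)$ in fixed dimension, and by $\mathrm{poly}(1/\varepsilon,\log k)$ in arbitrary dimension.

On the negative side, a polynomial dependence on $1/\varepsilon$ is necessary already on the real line. There, fairness to every point can multiply the $k$-median cost by $2^{\Omega(k)}$. If the number of clusters is prescribed exactly, a constant fraction of unfairly treated points can be unavoidable.

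## 1 Introduction

Clustering is often used to decide which people receive the same treatment. A school that forms study groups, for example, tailors its material to each group, and a student has a reasonable complaint if another group resembles her more than her own. Kleindessner et al. (2020) turned the absence of such complaints into a notion of individual fairness. They proved that fair clusterings always exist on the real line, that they may fail to exist in the plane, and that deciding existence is NP-hard.

They suggested two ways around these obstacles. One may let every point violate the fairness inequality by a bounded factor, or one may let a few points violate it. The first relaxation is now well studied (Ahmadi et al., 2022; Aamand et al., 2023; Mosenzon and Vakilian, 2024). A constant-factor guarantee, however, is compatible with every single point having a complaint. For the second relaxation we know of no guarantee on general data sets, even in the plane.

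Counting complaints is informative only if the clustering is also of good quality, since nobody can complain about a single cluster. We therefore ask what it costs to be exactly fair to almost everybody. Our contributions are as follows.

- We show that Euclidean data in any dimension can be clustered so that all but $\varepsilon n$ points are treated exactly fairly. The price in cost is $\mathrm{poly}(1/\varepsilon,\log k)$, and it is independent of $k$ in fixed dimension. The algorithm post-processes an arbitrary set of centers. It also applies to the Manhattan metric.
- For data that are spread out relative to the width of their clusters, we obtain exactly $k$ clusters. After deleting $\varepsilon n$ points, their cost is at most $1+\varepsilon$ times that of the input clustering.
- We prove that the exceptions are needed. In every fixed dimension, the worst-case price for $k$-median is $(1/\varepsilon)^{\Theta(1)}$.
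- We construct Euclidean data sets on which every 2-clustering is unfair to $\Omega(n)$ points. Thus the first result cannot hold with a prescribed number of clusters.

## 2 Fairness Notion

A data set $\mathcal D$ consists of $n$ points in a metric space with distance $d$. Repetitions are allowed. A $k$-clustering partitions $\mathcal D$ into exactly $k$ nonempty clusters. We write $C(x)$ for the cluster of $x$, and $\bar d(x,C)=\frac1{|C|}\sum_{y\in C}d(x,y)$.

**Definition 1 (Fair treatment; Kleindessner et al., 2020).** A point $x$ is *treated fairly* if $C(x)=\{x\}$, or if every other cluster $C$ satisfies

$$\frac{1}{|C(x)|-1}\sum_{y\in C(x)}d(x,y)\le \bar d(x,C).\tag{1}$$

We call the left side the *own distance* of $x$. The number of points not treated fairly is denoted by $\#\mathrm{Unf}$.

Besides the usual center-based costs, we use the cost of Kleindessner et al.,

$$\mathrm{Co}=\sum_C |C|\,v(C),\qquad v(C)=\frac1{2|C|^2}\sum_{x,y\in C}d(x,y).$$

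The triangle inequality gives $v(C)\le\bar d(c,C)$ for every point $c$. On average over $c\in C$ we have $\bar d(c,C)=2v(C)$. Hence the $k$-median cost of a clustering lies between $\mathrm{Co}$ and $2\,\mathrm{Co}$.

A data set has *negative type* if $d(x,y)=\|\varphi(x)-\varphi(y)\|^2$ for some map $\varphi$ into a Hilbert space. This holds for every subset of $\mathbb R^m$ with the $\ell_p$ metric, $1\le p\le2$ (Schoenberg, 1938). Let $\bar\varphi(C)$ be the mean of $\varphi$ on $C$. Then

$$\bar d(x,C)=e(x,C)+v(C),\qquad e(x,C):=\|\varphi(x)-\bar\varphi(C)\|^2,\tag{2}$$

and $|C|v(C)=\min_u\sum_{x\in C}\|\varphi(x)-u\|^2$. By (2), we can compute $e$ from the distances alone.

Equation (2) shows where the difficulty lies. Minimizing $\mathrm{Co}$ sends each point to the cluster with the smallest $e(x,C)$, whereas fairness compares $e(x,C)+v(C)$. The offsets $v(C)$ are as large as the distances that matter, and they vary from cluster to cluster.

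### 2.1 Related Work and Concepts

**Exact Fairness.** Fair clusterings exist on the line for every $k$ (Kleindessner et al., 2020) and on trees for $k=2$ (Ahmadi et al., 2022). The latter paper calls the notion *individual preference stability*. In a related model of group formation, Milchtaich and Winter (2002) had found a similar contrast between one and several dimensions.

**Approximate Fairness.** Ahmadi et al. (2022) discard an expected $\varepsilon$-fraction of the data and satisfy (1) up to a factor $O(\log^2 n/\varepsilon)$ on the rest. Aamand et al. (2023) achieve the factor 240 for all points, together with a constant approximation for $k$-center. They ask about guarantees for $k$-median and $k$-means. Mosenzon and Vakilian (2024) analyze local search with the factor $O(\log n)$. These results hold in all metrics, but they do not bound the number of points violating (1) itself.

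**Techniques.** The reading of $\mathrm{Co}$ as a kernel $k$-means objective is standard (e.g., França et al., 2021). Our potential function is that of entropy-constrained vector quantization (Chou et al., 1989). Aamand et al. (2023) already add remote points to a cluster to make it less attractive, by a constant factor. We also use region growing (Garg et al., 1996) and shifted grids (Hochbaum and Maass, 1985). The example for Theorem 2 is inspired by the unraveling of partition equilibria in Crawford and Sobel (1982). The new ingredients are a margin guarantee obtained from the entropy term and the use of remote points to cancel the offsets in (2) to within that margin.

## 3 Lower Bounds

We first determine what a general guarantee can look like. The proofs for this section are in Appendix A.

**Theorem 1 (A prescribed number of clusters can force many violations).** There are arbitrarily large Euclidean data sets on which every 2-clustering has $\#\mathrm{Unf}>10^{-7}n$.

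The data sets are high-dimensional. One type of point in them follows a second type, which in turn avoids the first. Two further types rule out making one of the clusters tiny.

So we allow at most $k$ clusters, as is customary for $k$-median and $k$-means. A fair clustering then always exists, but it can be very expensive.

**Theorem 2 (Fairness to everybody is exponentially expensive).** Let $k\ge2$ and $\varepsilon_k=10^{-3}\cdot6000^{-3k}$. There are arbitrarily large data sets on the real line with the following property. Every clustering with at most $k$ clusters and $\#\mathrm{Unf}\le\varepsilon_kn$ has $k$-median cost at least $\frac1{10}(5/3)^k$ times the optimum.

This applies in particular to the clusterings found by the dynamic program of Kleindessner et al. (2020). Taking the largest $k$ with $\varepsilon_k\ge\varepsilon$ shows that the requirement $\#\mathrm{Unf}\le\varepsilon n$ can cost a factor $(1/\varepsilon)^{\Omega(1)}$.

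## 4 Euclidean Case in Arbitrary Dimension

Our main result shows that, in fixed dimension, a factor polynomial in $1/\varepsilon$ also suffices. All algorithms below are deterministic. Running times count operations on real numbers.

**Theorem 3 (Exact fairness for almost every point).** For every $k$ and $\varepsilon\in(0,1)$ there is a number $\Lambda=O(\varepsilon^{-11}\log^5(2k))$ with the following property. Let $\mathcal D$ be a data set of negative type with $n\ge k\Lambda$ points. Let $S$ be any set of $k$ centers, and put

$$\rho(x)=d(x,S),\qquad r=\frac1n\sum_{x\in\mathcal D}\rho(x).$$

In polynomial time we can compute a clustering with at most $k$ clusters, and a center from $S$ for each cluster, such that $\#\mathrm{Unf}\le\varepsilon n$ and every point $x$ is within distance $\rho(x)+\Lambda r$ of the center of its cluster.

If $\mathcal D$ and $S$ lie in $\mathbb R^m$ with the $\ell_p$ metric, $1\le p\le2$, the same holds with $\Lambda=(2m/\varepsilon)^{O(1)}$, independently of $k$.

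No point is discarded. The exceptional points count in all the averages in (1) and in the cost. By Minkowski's inequality, the $k$-median and $k$-center costs are at most $1+\Lambda$ times those of $S$. The $k$-means cost is at most $(1+\Lambda)^2$ times that of $S$.

The guarantee improves considerably when the clusters are narrow compared with the data set.

**Theorem 4 (Near-optimal clusterings of spread-out data).** There is an absolute constant $K$ with the following property. Let $\mathcal D$ have negative type, diameter $\Delta$, and mean distance $\mu=n^{-2}\sum_{x,y}d(x,y)>0$. Let $\varepsilon\in(0,1)$, and suppose we are given a $k$-clustering with $\mathrm{Co}\le nR$, where

$$\frac{Kk\Delta\log(2k)}{\varepsilon^3n}\le R\le\frac{\varepsilon^4\mu^3}{K\Delta^2\log(2k)}.$$

In polynomial time we can compute a $k$-clustering with $\#\mathrm{Unf}\le\varepsilon n$ and $\mathrm{Co}\le\frac{K\Delta}{\varepsilon\mu}nR$. Deleting a suitable set of at most $\varepsilon n$ points from it leaves $\mathrm{Co}\le(1+\varepsilon)nR$.

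Consider, for instance, a sample from a fixed density with bounded support in $\mathbb R^m$. The optimal cost per point is $O(k^{-1/m})$, and for fixed $k$ it stays bounded away from zero as $n$ grows. So for large $k$ and then large $n$, Theorem 4 applies to any constant-factor approximate clustering.

The algorithm rests on two observations (proofs in Appendix B). The first is that almost every point can be given a clear favorite, provided each cluster may carry an additive penalty.

Let $C_1,C_2,\dots$ cluster a set of $N$ points of negative type, with sizes $n_i=|C_i|$. For $\sigma>0$ define the scores and the potential

$$g_i(x)=e(x,C_i)+\sigma\ln\frac N{n_i},\qquad \Psi=\sum_i\sum_{x\in C_i}g_i(x)=\mathrm{Co}+\sigma\sum_in_i\ln\frac N{n_i}.$$

Call $x\in C_i$ *undecided* if $g_j(x)<g_i(x)+\varepsilon\sigma/4$ for some $j\ne i$.

**Lemma 1 (Entropy creates margins).** From any clustering we can reach one with at most $\varepsilon N$ undecided points, without increasing $\Psi$ or the number of clusters. This takes at most $16\Psi/(\varepsilon^2\sigma N)$ rounds of polynomial time, where $\Psi$ is the initial potential.

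The second observation is that a few remote points act on a cluster almost exactly like an additive penalty.

**Lemma 2 (Remote pairs shift all averages alike).** Let $C$ be nonempty. Let $Z$ be disjoint from $C$ and a union of disjoint pairs $\{z,z'\}$ with $d(z,z')\ge L$. Put

$$\beta=\frac{|Z|}{|C|+|Z|},\qquad\tau=\frac1{|C|+|Z|}\sum_{z\in Z}\bar d(z,C).$$

Then $\tau\ge\beta L/2$. Every point $x$ satisfies $\bar d(x,C\cup Z)\ge\beta L/2$ and

$$(1-2\beta)\,\bar d(x,C)+\tau\le\bar d(x,C\cup Z)\le\bar d(x,C)+\tau.$$

The difference $\bar d(x,C_i)-g_i(x)$ does not depend on $x$. This suggests setting a few long pairs aside, applying Lemma 1 to the other points, and distributing the pairs so that these differences become nearly equal. A point with a margin is then treated exactly fairly.

To state the result, fix $0<\varepsilon\le1/16$, $\kappa\ge1$, $\ell\ge\max\{1,\ln k\}$ and $R>0$, and let

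$$H=\frac R\varepsilon,\qquad L\ge\frac{2^{18}\kappa^2\ell R}{\varepsilon^4},\qquad\Delta=\kappa L,\qquad n\ge\frac{2^7k\ell\Delta}{\varepsilon^3R},\qquad q=\left\lceil\frac{7nH}L\right\rceil.\tag{3}$$

These relations imply

$$k\le nH/L,\qquad q\le8nH/L,\qquad2q\le\varepsilon n,\qquad268\,\kappa H\le L.\tag{4}$$

**Proposition 1 (Fairness from long pairs).** Assume (3). Let $X$ be a data set of $n$ points of negative type, given with a clustering into at most $k$ clusters with $\mathrm{Co}\le nR$. Suppose that $X_0\subseteq X$ has at least $(1-\varepsilon)n$ points and diameter at most $\Delta$. Suppose also that we are given $q$ disjoint pairs in $X_0$, each at distance at least $L$.

Then we can compute in polynomial time a $k$-clustering of $X$ in which all but $8\varepsilon n$ points are treated fairly and have own distance at most $L$. Deleting the $q$ pairs from it leaves $\mathrm{Co}\le(1+\varepsilon)nR$.

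Theorems 3 and 4 are derived in Appendix C. Spread-out data contain enough long pairs. Arbitrary data can be cut into pieces of bounded width, with most points far from all other pieces. A piece then either contains enough long pairs or is concentrated enough to serve as one cluster.

## 5 Discussion

We showed that the original, unrelaxed fairness inequality can be met for almost all points of any large Euclidean data set while approximating the standard clustering objectives. In fixed dimension, the price for $k$-median is determined up to the exponent of $1/\varepsilon$.

The results have limitations. The constants and exponents are large, and we have not run experiments. In high dimension, Theorem 3 is informative only when $k$ clusters beat a single cluster by a polylogarithmic factor. Moreover, the points of the long pairs may be placed far from where they belong, so $\#\mathrm{Unf}$ should be read together with the size of the violations.

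Three questions remain open. Can the dependence on $k$ be removed in high dimension? Does Theorem 3 hold in metrics that are not of negative type, where the proof of Lemma 1 fails? Can the exceptions be drawn by lottery, so that each individual is treated fairly with high probability?

# Appendix

## A Proofs of Theorems 1 and 2

We use two facts. Both hold for any nonnegative dissimilarity with $d(x,x)=0$.

*Twins.* Let $x,x'$ be fairly treated points in different clusters $C,C'$, with $d(x,\cdot)=d(x',\cdot)$. Then $\bar d(x,C)=0$. This is clear if $|C|=1$. Otherwise, fairness to $x$ and then to $x'$ gives

$$\tfrac{|C|}{|C|-1}\,\bar d(x,C)\le\bar d(x,C')\le\bar d(x,C).$$

*Perturbation.* Suppose that nonempty sets $C$ and $G$ differ in at most $u$ points. Their uniform distributions are then within total variation distance $u/|G|$, so

$$|\bar d(x,C)-\bar d(x,G)|\le\frac u{|G|}\max d.\tag{5}$$

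**Proof of Theorem 1.** Let $N$ be any positive integer. Take six types of points with the following multiplicities and dissimilarities $\delta$.

| Type | Multiplicity | $P$ | $P'$ | $E$ | $F$ | $Q$ | $Q'$ |
|---|---|---|---|---|---|---|---|
| $P$ | $200N$ | 0 | 100 | 1 | 18 | 1 | 1 |
| $P'$ | $200N$ | 100 | 0 | 1 | 18 | 1 | 1 |
| $E$ | $200N$ | 1 | 1 | 0 | 4 | 1 | 1 |
| $F$ | $100N$ | 18 | 18 | 4 | 0 | 1 | 1 |
| $Q$ | $N$ | 1 | 1 | 1 | 1 | 0 | 2 |
| $Q'$ | $N$ | 1 | 1 | 1 | 1 | 2 | 0 |

For distinct points put $d=1+\eta\delta$. For small $\eta>0$ this perturbs a regular simplex, whose Gram matrix is positive definite, so $d$ is Euclidean. Inequality (1) holds for $d$ exactly when it holds for $\delta$, and we work with $\delta$.

Suppose that a 2-clustering has $\#\mathrm{Unf}\le10^{-4}N$. By the fact on twins, the fairly treated points of each type lie in a single cluster. Call it the *side* of the type.

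Assume first that all types have the same side $C$. Take fairly treated points $x,x'$ of types $Q,Q'$. Then $\delta(x,y)+\delta(x',y)=2$ for every $y$. Their own distances sum to $2|C|/(|C|-1)>2$, while their average distances to the other cluster sum to $2$. This is a contradiction.

So both sides occur. Replace each cluster by the union of the types on its side. By (5), every average changes by at most $0.01$. Hence no type may be closer to the other side than to its own by more than $0.02$. However, one of the following cases holds.

1. The types $P,P'$ share a side. Then $P$ has average distance more than $28$ to its side and at most $18$ to the other.
2. The types $P,P'$ are separated and $E,F$ share a side. Then $E$ has average distance at least $602/502$ to its side and $1$ to the other.
3. The types $P,P'$ are separated, and so are $E,F$. Then $F$ has average distance at least $3602/302>11.9$ to its side and at most $11$ to the other.

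Each case is a contradiction. Thus $\#\mathrm{Unf}>10^{-4}N>10^{-7}n$, since $n=702N$. $\square$

**Proof of The the Price Bound (Theorem 2).** Let $N$ be any positive integer. For $j=0,\dots,3k$, let *level* $j$ consist of $100^{3k-j}N$ copies of the number $a_j=60^j$. Write $M=100^{3k}N$, so that $n\le1.02M$. Consider a clustering as in the theorem. It has $\#\mathrm{Unf}\le0.01\cdot60^{-3k}N$.

By the fact on twins, either the fairly treated points of a level all lie in one cluster, or each of them lies in a cluster containing no other level. Put two levels in the same *group* if their fairly treated points share a cluster. There are at most $k$ groups.

For a group $G$, let $F_G(x)$ be the average distance from $x$ to all points of its levels. A cluster containing fairly treated points of $G$ either has exactly this average distance function, or differs from $G$ only in unfairly treated points. So (1) and (5) give

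$$F_G(a_i)\le F_{G'}(a_i)+1\qquad\text{for all groups }G,G'\text{ and all }i\in G.\tag{6}$$

Call the lowest level of a group its *base*. If the base is $b$, it makes up a fraction $w\ge0.99$ of the group. Level $b+t$, if present, contributes $w\,0.6^ta_b$ to the mean of the group. The mean is therefore at most $2.5a_b$.

We claim that level 1 is not a base. Suppose it is. At most $k-1$ positive levels are bases, so there is a base $j\ge1$ with $j+3\le3k$ such that none of $j+1,j+2,j+3$ is a base. Let $G$ be its group and let $a=a_j$.

Assume that some $i\in\{j+1,j+2,j+3\}$ lies in another group $G'$. The base of $G'$ is then below $j$, so

$$F_{G'}(a_i)\ge a_i-2.5a/60=a_i-a/24.$$

In $G$, the levels $j$ and (if present) $j+1$ lie to the left of $a_i$. Using $|y-a_i|\le a_i+y$ for the remaining levels gives

$$F_G(a_i)\le a_i-wa+wa\sum_{t\ge2}0.6^t\le a_i-0.099a.$$

Since $a\ge60$, this contradicts (6).

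Hence $G$ contains $j,\dots,j+3$, and

$$F_G(a)\ge0.99\,(1+0.6+0.36+0.216)\,a-a>1.15a.$$

The group with base $0$ has average distance at most $a+2.5$ from $a$. This contradicts (6) again and proves the claim.

So one cluster contains at least $M/200$ points of each of the levels $0$ and $1$. Its cost is at least $59M/200$ for any center. Centers at $a_0,\dots,a_{k-1}$ cost at most $2.5\cdot0.6^kM$. The ratio exceeds $\frac1{10}(5/3)^k$. $\square$

## B Proofs of Lemmas 1 and 2 and Proposition 1

**Proof of Lemma 1.** Suppose that more than $\varepsilon N$ points are undecided. For each of them, draw an arc from the index $i$ of its cluster to an index $j$ witnessing that it is undecided.

Some set $I$ of indices has $t\ge\varepsilon N/4$ arcs leaving it. Indeed, a uniformly random set is left by a quarter of the arcs in expectation, and we can find $I$ by conditional expectations. Move these $t$ points along their arcs simultaneously, and drop empty clusters.

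Let $i'(x)$ be the new index of $x$, and let $n_i'$ be the new sizes. The mean minimizes the sum of squared distances. So the new value of $\mathrm{Co}$ is at most $\sum_xe(x,C_{i'(x)})$, where the $C_i$ are the old clusters. In terms of the old scores, the new potential satisfies

$$\Psi'\le\sum_xg_{i'(x)}(x)-\sigma\sum_in_i'\ln\frac{n_i'}{n_i}.$$

The first sum is at most $\Psi+t\varepsilon\sigma/4$. The distributions $(n_i'/N)$ and $(n_i/N)$ differ by $t/N$ on $I$. By Pinsker's inequality, $\sum_in_i'\ln(n_i'/n_i)\ge2t^2/N$. Therefore

$$\Psi'-\Psi\le t\sigma\left(\frac\varepsilon4-\frac{2t}N\right)\le-\frac{\varepsilon^2\sigma N}{16}.$$

The potential is nonnegative, which bounds the number of rounds. $\square$

**Proof of Lemma 2.** For every pair $\{z,z'\}$ and every point $x$ we have $d(x,z)+d(x,z')\ge L$. Summing over the pairs gives $\bar d(x,C\cup Z)\ge\beta L/2$. Averaging also over $x\in C$ gives $\tau\ge\beta L/2$. Next,

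$$\bar d(x,C\cup Z)=(1-\beta)\,\bar d(x,C)+\frac1{|C|+|Z|}\sum_{z\in Z}d(x,z).$$

By the triangle inequality, $|d(x,z)-\bar d(z,C)|\le\bar d(x,C)$. So the last term is within $\beta\,\bar d(x,C)$ of $\tau$. $\square$

**Proof of Proposition 1.** Put

$$\sigma=\frac{\varepsilon R}\ell,\qquad\gamma=\frac{\varepsilon\sigma}4,\qquad U=67\kappa H,\qquad n_*=\frac{32\Delta}\gamma.$$

From (3) and (4) we get

$$\gamma\le H,\qquad U\le L/4,\qquad8U^2\le\gamma L,\qquad kn_*\le\varepsilon n.\tag{7}$$

The third inequality uses $32\cdot67^2<2^{18}$.

*Step 1: Margins.* Remove the $q$ pairs from the given clustering, leaving $N$ points. By the formula for $|C|v(C)$ following (2), this does not increase $\mathrm{Co}$. Hence

$$\Psi\le nR+\sigma n\ln k\le(1+\varepsilon)nR.$$

Apply Lemma 1, which takes $O(\ell/\varepsilon^3)$ rounds. We obtain clusters $C_1,\dots,C_{k'}$ with $k'\le k$ and $\mathrm{Co}\le\Psi\le(1+\varepsilon)nR$. From now on we only add the pairs back, so the cost assertion is proved.

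Call $x\in C_i$ *good* if it is not undecided and

$$x\in X_0,\qquad g_i(x)\le H,\qquad v(C_i)\le H,\qquad n_i\ge n_*.$$

By Markov's inequality, the two bounds by $H$ exclude at most $2\varepsilon n$ points each. The undecided points, the points outside $X_0$, the points in small clusters and the points of the pairs number at most $\varepsilon n$ each. So all but $8\varepsilon n\le n/2$ points are good.

Call a cluster good if it contains a good point. Define

$$b_j=v(C_j)-\sigma\ln(N/n_j),\qquad\text{so that}\qquad\bar d(x,C_j)=g_j(x)+b_j\quad\text{for all }x.$$

If $x\in C_i$ is good, then $\sigma\ln(N/n_i)\le H$ and $\bar d(x,C_i)\le2H$. Every good cluster therefore satisfies

$$|b_i|\le H,\qquad\bar d(z,C_i)\le\Delta+2H\le2\Delta\quad\text{for all }z\in X_0.\tag{8}$$

*Step 2: Distributing the pairs.* Turn $k-k'$ of the pairs into clusters of their own. Hand out the others one at a time, as follows. Let $Z_j$ be the union of the pairs given to $C_j$ so far, with $\beta_j$ and $\tau_j$ as in Lemma 2. Define the *height*

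$$h_j=\max\{b_j,-2H\}+\tau_j,\qquad j\le k'.$$

Always give the next pair to a cluster of minimum height. The output consists of the sets $C_j\cup Z_j$ and the $k-k'$ separate pairs. Let $W$ be the final minimum height.

*Claim 1: Heights never decrease, and $W\le65\kappa H$.*

The good clusters contain at least $n/2$ points. So at any time one of them has $\beta_i\le4q/n\le32H/L$. By (8), its height is at most $H+64\kappa H\le65\kappa H$.

Consequently, a cluster that is about to receive a pair $\{z,z'\}$ has $\tau_j\le65\kappa H+2H\le L/2$. Since $\bar d(z,C_j)+\bar d(z',C_j)\ge L$, adding the pair does not decrease $\tau_j$.

*Claim 2: $W\ge H$.*

By Claim 1, each cluster had height at most $W$ just before receiving its last pair. Suppose that $W<H$. At that moment $\tau_j<3H$, so $\beta_j<6H/L\le1/2$ by Lemma 2, and $|Z_j|<12n_jH/L$. Thus $C_j$ received fewer than $1+6n_jH/L$ pairs. Including the separate pairs, the total is less than $k+6nH/L\le q$. This is a contradiction.

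*Claim 3: At the end, every good cluster has $h_i\le W+\gamma/8$.*

If it received no pair, then $h_i\le H\le W$. Otherwise its height was at most $W$ before its last pair. By (8), that pair added at most $4\Delta/n_i\le\gamma/8$.

*Step 3: Good points are treated fairly.* Let $x\in C_i$ be good and put $A=g_i(x)+W$. Then $A+\gamma\le U$. By Lemma 2, (8) and Claim 3,

$$\bar d(x,C_i\cup Z_i)\le g_i(x)+h_i\le A+\gamma/8.$$

Excluding $x$ from this average adds at most $U/(n_*-1)\le\gamma/8$. So the own distance of $x$ is at most $A+\gamma/4$, and this is at most $U\le L$.

It remains to show that every other cluster has average distance at least $A+\gamma/4$ from $x$. A separate pair has average distance at least $L/2\ge U$. A cluster with $\beta_j\ge2U/L$ has average distance at least $U$ by Lemma 2.

So let $j\ne i$ with $\beta_j<2U/L$. We claim that

$$\bar d(x,C_j)+\tau_j\ge A+\gamma.$$

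If $b_j\ge-2H$, the left side equals $g_j(x)+h_j$. This is at least $g_i(x)+\gamma+W$, because $x$ is not undecided. If $b_j<-2H$, then already $\tau_j\ge W+2H\ge A+\gamma$. This proves the claim.

Lemma 2 and (7) now give

$$\bar d(x,C_j\cup Z_j)\ge\left(1-\frac{4U}L\right)(A+\gamma)\ge A+\gamma-\frac{4U^2}L\ge A+\frac\gamma2.\qquad\square$$

## C Proofs of Theorems 3 and 4

After dividing $\varepsilon$ by 16, it suffices in both theorems to assume $\varepsilon\le1/16$ and to prove $\#\mathrm{Unf}\le16\varepsilon n$.

**Proof of Theorem 3.** Assign each point $x$ to a nearest center $c(x)\in S$. If $r=0$, the resulting clustering is fair and we are done. Otherwise put

$$\ell=\ln(3k),\qquad\kappa=\frac{200\ell}\varepsilon,\qquad R=\frac r\varepsilon,\qquad L=\frac{2^{18}\kappa^2\ell R}{\varepsilon^4},\qquad\Delta=\kappa L.$$

Also put $H=R/\varepsilon$, $D=10L$ and $\nu=2^7\ell\Delta/(\varepsilon^3R)$. We take

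$$\Lambda=\max\{\Delta/r,\ \nu/\varepsilon\}=O(\ell^5/\varepsilon^{11}).$$

*Step 1: Cutting into pieces.* We partition $S$ into *pieces* of diameter at most $\Delta/2$, and we mark some centers, so that:

- **(a)** any two centers that lie in different pieces and are within distance $D$ of each other are both marked;
- **(b)** at most $2\varepsilon n$ points $x$ have a marked center $c(x)$.

Give each center $c$ the weight $w(c)=|\{x:c(x)=c\}|+n/k$. The total weight is $2n$. Pick a remaining center, and let $B_i$ be the set of remaining centers within distance $iD$ of it. Take the smallest even $i\ge0$ with $w(B_{i+2})\le(1+\varepsilon)w(B_i)$. Mark the centers in $B_{i+2}\setminus B_i$, remove $B_{i+1}$ as a piece, and repeat.

By minimality, $(1+\varepsilon)^{i/2}\le2k$, so $i\le4\ell/\varepsilon$. The piece has diameter at most $2(i+1)D\le\Delta/2$.

For (a), consider the round in which the first of the two centers is removed. One of them lies in $B_{i+1}$ and the other does not, so both lie in $B_{i+2}\setminus B_i$. For (b), the weight marked in a round is at most $\varepsilon$ times the weight removed in that round.

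*Step 2: Clustering a piece.* For a piece $T$, let $X_T=\{x:c(x)\in T\}$ and $n_T=|X_T|$. We ignore pieces with $n_T=0$. Call $T$ *irregular* if $n_T<|T|\nu$ or $\sum_{x\in X_T}\rho(x)>n_TR$. In that case, make $X_T$ a single cluster. Irregular pieces account for at most $k\nu+\varepsilon n\le2\varepsilon n$ points.

Now let $T$ be regular. We cluster $X_T$ into at most $|T|$ clusters so that all but $8\varepsilon n_T$ points are treated fairly within $X_T$ and have own distance at most $4L$.

The nearest-center clustering of $X_T$ has $\mathrm{Co}\le n_TR$. The set $X_0=\{x\in X_T:\rho(x)\le\Delta/4\}$ has diameter at most $\Delta$, and it misses at most $4Rn_T/\Delta\le\varepsilon n_T$ points of $X_T$. Condition (3) holds with $n_T$ and $|T|$ in place of $n$ and $k$. Let $q$ be the corresponding number of pairs.

Compute a maximal family of disjoint pairs in $X_0$ at distance at least $L$. If it has at least $q$ pairs, apply Proposition 1.

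Otherwise make $X_T$ a single cluster. By (4), all but $2\varepsilon n_T$ of its points are unpaired points of $X_0$. Such a point $x$ is

- within $L$ of every unpaired point of $X_0$, by maximality;
- within $\Delta$ of each of the fewer than $2q$ paired points;
- within $3\Delta/4+\rho(y)\le4\rho(y)$ of every $y\in X_T\setminus X_0$.

Using (4) again,

$$\bar d(x,X_T)\le L+16\kappa H+4R\le2L.$$

So the own distance of $x$ is at most $4L$, as required.

*Step 3: Combining the pieces.* There are at most $k$ clusters in total. Give each cluster inside $X_T$ an arbitrary center from $T$. Every point $x$ is then within $\rho(x)+\Delta/2$ of the center of its cluster.

Let $x$ be a point with $c(x)$ unmarked and $\rho(x)\le L$, and let $y$ belong to a different piece. By (a), and because $c(y)$ is a nearest center of $y$,

$$D<d(c(x),c(y))\le2\,d(y,c(x))\le2\,d(x,y)+2L.$$

Hence $d(x,y)>4L$. If $x$ is not an exception in Step 2, it is therefore treated fairly in the whole clustering.

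At most $2\varepsilon n$ points have marked centers, and at most $\varepsilon n$ have $\rho(x)>L$. Step 2 contributes at most $2\varepsilon n+8\varepsilon n$ exceptions. Thus $\#\mathrm{Unf}\le13\varepsilon n$.

*The case of $\mathbb R^m$.* Replace $S$ by a maximal subset with pairwise distances greater than $r$. Each $\rho(x)$ grows by at most $r$. Keeping the original value of $r$, put $R=2r/\varepsilon$ and $\kappa=40m^2/\varepsilon$. Define $L,\Delta,H,D,\nu,\Lambda$ as before, with $\ell$ chosen below.

In Step 1, use the cells of an axis-parallel grid with side $2mD/\varepsilon$. Their diameter is at most $2m^2D/\varepsilon=\Delta/2$. Mark the centers within distance $D$ of a grid hyperplane, which gives (a).

Under a uniformly random shift, each coordinate causes a given center to be marked with probability $\varepsilon/m$. For each coordinate, choose the shift that minimizes the number of affected data points. There are only $O(k)$ essentially different choices per coordinate. This gives (b).

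By comparing volumes, each piece has at most $(1+\Delta/r)^m$ centers, where $\Delta/r=2^{19}\kappa^3\ell/\varepsilon^5$. Choose $\ell=K'm\ln(m/\varepsilon)$ for a sufficiently large absolute constant $K'$. Then $\ell\ge\max\{1,\ln|T|\}$ for every piece $T$, which is all that Step 2 requires of $\ell$.

Steps 2 and 3 are unchanged. In terms of the original $\rho$, the distance bound becomes $\rho(x)+r+\Delta/2\le\rho(x)+\Lambda r$, and $\Lambda=(2m/\varepsilon)^{O(1)}$. $\square$

**Proof of Theorem 4.** Put $\ell=\ln(3k)$, $L=\mu/2$, $\kappa=\Delta/L$ and $X_0=X=\mathcal D$. For large $K$, the assumptions on $R$ imply (3).

Compute a maximal family of disjoint pairs at distance at least $L$. Any two unpaired points are at distance less than $L$. If there were fewer than $q$ pairs, then (4) would give

$$\mu\le L+\frac{4q}n\Delta\le L+32\kappa H<2L=\mu,$$

which is impossible. So Proposition 1 applies. It yields the bound on $\#\mathrm{Unf}$ and the bound on the cost after deleting the $2q\le\varepsilon n$ paired points.

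For the total cost, measure squared distances from the old mean $\bar\varphi(C_j)$. This shows that adding $Z_j$ raises the cost of $C_j$ by at most $\sum_{z\in Z_j}e(z,C_j)\le|Z_j|\Delta$. A separate pair costs at most $\Delta$. Therefore

$$\mathrm{Co}\le(1+\varepsilon)nR+2q\Delta\le\left(2+\frac{32\Delta}{\varepsilon\mu}\right)nR.\qquad\square$$
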